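# Signs Suffice for Deterministic MDPs: Upper and Lower Bounds for Algebraic Simplex Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** An Algebraic Simplex (AS) algorithm solves a Markov Decision Problem (MDP) by switching one action at a time, while seeing only which actions are improving. Mukherjee and Kalyanakrishnan introduced this model and stated that one of their algorithms is strongly polynomial on deterministic MDPs. We show that this algorithm can take exponentially many steps, however its ties are broken. We then give a different AS algorithm, which needs only two counters of memory. On deterministic MDPs with $n$ states and $k$ actions it makes $O(n^4k)$ switches, or $O(n^4\log k)$ in expectation if randomised. It remains strongly polynomial when every action has its own discount factor. In both settings its bound is smaller than the bound known for the max-gain rule, which reads the numerical gains. On an arbitrary MDP with discount factor $\gamma$, the same algorithm is polynomial in $n$, $k$, $\log\frac{1}{1-\gamma}$, and a hitting time of the underlying Markov chains.

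**Keywords:** Markov Decision Process · Simplex · Policy Iteration · Strongly Polynomial Algorithms · Lower Bounds

## 1 Introduction

A Markov Decision Problem (MDP) [14] can be solved by repeatedly replacing an action of the current policy with an improving one. This is the Simplex method on the linear program induced by the MDP. Its classical polynomial guarantees concern the *max-gain* rule, which selects the action with the largest numerical gain. They cover three regimes.

1. The discount factor is fixed (Ye [17]).
2. The MDP is deterministic (a DMDP), with common or action-dependent discount factors (Post and Ye [13]; Hansen, Kaplan, and Zwick [8]).
3. Transient states are left quickly and recurrent states are revisited quickly (Scherrer [16]).

Mukherjee and Kalyanakrishnan [12] asked how much such guarantees owe to numerical, or *geometric*, information. Their Algebraic Simplex (AS) algorithms see only the set of improving actions. They implement two subexponential algorithms in this model. Their one polynomial result concerns an algorithm $\mathcal L_3'$ for DMDPs. They close by asking whether geometry and multi-action "jumps" give only a polynomial advantage.

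### 1.1 Results

We first observe that the DMDP case was in fact still open: $\mathcal L_3'$ can take $2^{\Omega(n)}$ steps (Theorem 4), contrary to Theorem 5 of [12]. Our lower bound holds for every algorithm that works in rounds, uses in each round only the actions that were current or improving at its start, and gains at least one step of value iteration per round. It holds even if the algorithm is given the entire MDP.

Our main result is an AS algorithm, $\mathcal L_4$, that is efficient in all three regimes. It is told nothing about transitions, rewards, or discount factors.

- On DMDPs it makes $O(n^4k)$ switches (Theorem 1).
- On DMDPs with action-dependent discount factors it makes $O(n^5k^3\log^2 n)$ switches (Theorem 2).
- On any MDP it makes $O(n^3k^2\min\{\tau,H\}\log^2 (2H))$ switches, where $H=1/(1-\gamma)$ and $\tau$ is a hitting time (Theorem 3). For rational transition probabilities and a common discount factor, the dependence on $\gamma$ can be removed (Corollary 1).

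Thus geometry and jumping give at most a polynomial advantage on these classes. We do not settle the question for all MDPs, since $\tau$ and $H$ can both be exponential.

Section 2 gives definitions and reviews earlier work. Section 3 presents $\mathcal L_4$ and its key invariant. Sections 4 and 5 prove the upper bounds, and Section 6 proves the lower bound.

## 2 MDPs and the Algebraic Simplex Model

An **MDP** has states $S=\{1,\dots,n\}$ and $k$ actions at each state, with $n,k\ge2$. Action $a$ at state $u$ has a reward $R(u,a)$, transition probabilities $T(u,a,\cdot)$, and a discount factor $\gamma_{u,a}\in[0,1)$. We write $\gamma=\max\gamma_{u,a}$ and $H=1/(1-\gamma)$. The discount is *common* if every $\gamma_{u,a}$ equals $\gamma$. In a **DMDP** every action has a single successor.

A **policy** $\pi$ selects one action per state. Its **values** and **action values** satisfy
$$Q^\pi(u,a)=R(u,a)+\gamma_{u,a}\sum_{u'}T(u,a,u')V^\pi(u'),\qquad V^\pi(u)=Q^\pi(u,\pi(u)).$$
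The **gain** of $(u,a)$ is $Q^\pi(u,a)-V^\pi(u)$. Let $J^\pi$ be the set of **improving** pairs, those with positive gain, and let $P^\pi$ be the set of pairs used by $\pi$.

We use the following standard facts [14].

- Switching to $(u,a)$ raises, preserves, or lowers $V(u)$ according as the gain is positive, zero, or negative.
- An improving switch lowers no value, and makes $V(u)$ at least $Q^\pi(u,a)$.
- If $J^\pi\cap P^{\pi'}=\emptyset$, then $V^\pi\ge V^{\pi'}$. In particular, $\pi$ is optimal if $J^\pi=\emptyset$.

Fix a policy and a state $s$, and consider the undiscounted Markov chain of the policy. A walk *settles* when it is first at $s$ or at a state from which $s$ is unreachable. The **settling time** $\tau$ of the MDP is the least positive integer that bounds the expected number of steps to settle, over all policies, all $s$, and all starting states. In a DMDP every walk settles within $n-1$ steps.

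### 2.1 The model

At each step, an **AS algorithm** [12] receives $J^\pi$, selects one pair from it, and updates a memory of polynomial size. The step must take polynomial time and may be randomised. We measure complexity by the number of switches.

### 2.2 Usage of geometry in earlier work

The closest precursor of $\mathcal L_4$ is due to Madani [10]. He releases states one at a time and views the resulting policy iteration as Newton's method in one variable. Dadush, Koh, Natura, and Végh [4] accelerate the Newton step and obtain a strongly polynomial algorithm for action-dependent discounts. We take the incremental scheme from [10], and the use of divergences and subpath monotonicity from [4].

These algorithms use numerical values to carry out each Newton step. An AS algorithm can neither read the Newton variable nor hold it fixed, because any switch may move it. Lemma 1 overcomes this difficulty. Acceleration is also unavailable, so Theorem 2 needs a strongly polynomial bound for unaccelerated steps.

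Zhong and Ye [18] recently showed that Howard's policy iteration is not polynomial on DMDPs. Theorem 4 covers a class that contains both Howard's algorithm and $\mathcal L_3'$. A strongly polynomial multi-switch rule, formulated with gains and policy cycles, appears in [19]. Superpolynomial lower bounds are also known for ranking-based rules with little or no memory [5], and for all algorithms on abstract cubes [1].

Table 1 compares numbers of switches. Specialised DMDP algorithms with full access to the input [11] need fewer arithmetic operations.

| Algorithm | Geometry | DMDP, common discount | DMDP, action-dependent discounts |
|---|---|---|---|
| Max-gain [8, 13] | ✓ | $O(n^4k^2\log^2n)$ | $O(n^7k^3\log^2n)$ |
| $\mathcal L_3'$ [12] | × | $2^{\Omega(n)}$ (Theorem 4) | $2^{\Omega(n)}$ |
| $\mathcal L_4$ | × | $O(n^4k)$ | $O(n^5k^3\log^2n)$ |
| $\mathcal L_4$, randomised | × | $O(n^4\log k)$ | $O(n^5k^2\log^2n\log k)$ |

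*Table 1: Worst-case numbers of switches. The last row is in expectation.*

## 3 $\mathcal L_4$: Incremental Sweep

### 3.1 Algorithm

The algorithm runs in **stages** $s=1,\dots,n$. Stage $s$ may switch only the states $1,\dots,s$, and it ends when none of them has an improving action. It visits these states cyclically, as in Cunningham's rule [3], and stays at a state until that state has no improving action. One pass through $1,\dots,s$ is a **sweep**.

**Algorithm 1** "Next" function under $\mathcal L_4$. The memory is $(s,u)$, initially $(1,1)$.

```
procedure next_L4(π, (s, u))              ▷ called when J^π ≠ ∅
    while no state in {1, …, s} has an improving action do
        s ← s + 1;  u ← 1
    while u has no improving action do
        u ← (u mod s) + 1
    Pick any a with (u, a) ∈ J^π
    return (switch(π, (u, a)), (s, u))
```

During a visit to $u$, the improving actions are exactly those that would give $u$ a larger value, with the rest of the policy fixed. Hence a visit makes at most $k-1$ switches.

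In the *randomised* version, $a$ is uniform among the improving actions at $u$, a device used in [9]. If $j$ actions are improving, the number still improving after the switch is stochastically at most uniform on $\{0,\dots,j-1\}$. A visit therefore makes at most $1+\ln k$ switches in expectation.

So a sweep costs at most $nk$ switches, or $n(1+\ln k)$ in expectation, and it suffices to count sweeps. Our bounds on sweeps hold for all choices of $a$.

### 3.2 Analysis

Fix a stage $s$ for the rest of this section and for Sections 4 and 5. Delete the unused actions of the states above $s$, and let $V^*$ be the optimal value function of the remaining MDP. Let $\pi_0$ be the first policy of the stage, and put $v_0=V^{\pi_0}(s)$ and $v^*=V^*(s)$. We write $V$ for the current value function and $v=V(s)$. The number $v$ never decreases. If the stage ends partway through a group of sweeps, we complete the group with empty visits.

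For $z\in\mathbb R$, the **$z$-stopped MDP** ends with payoff $z$ upon any transition into $s$. The value of $u$ under $\pi$ in this MDP is an affine function $L^\pi(u;z)$ of $z$, with slope $\beta^\pi(u)\in[0,\gamma]$. This includes $u=s$, where the process starts at $s$ and stops on returning. The Bellman equations give
$$V^\pi(u)=L^\pi(u;V^\pi(s)).$$

Let $F(u;z)=\max_\pi L^\pi(u;z)$. For each $z$, some policy attains all these maxima simultaneously; we call it **$z$-optimal**. No state other than $s$ has an improving action under $\pi_0$, and no state has one under an optimal policy. Therefore
$$F(u;v_0)=V^{\pi_0}(u)\quad(u\ne s),\qquad F(u;v^*)=V^*(u)\quad(u\in S).\tag{1}$$

The next lemma shows that the algorithm keeps up with a policy that was optimal for an *earlier* value of $v$, although $v$ moves during the sweeps.

**Lemma 1.** *Let $\sigma$ be $w$-optimal. Whenever $v>w$, define*
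$$\delta(u)=\frac{\max\{0,\;L^\sigma(u;v)-V(u)\}}{v-w}.$$

*(a) No switch increases any $\delta(u)$.*

*(b) If $u\ne s$ cannot reach $s$ under $\sigma$, then $\delta(u)=0$.*

*(c) If $\delta$ and $\delta'$ are taken before and after a sweep, then for every $u\in S$,*
$$\delta'(u)\le\gamma\sum_{u'\ne s}T(u,\sigma(u),u')\,\delta(u').$$

*Proof.* (a) For any policy $\pi$ and $z>w$, put
$$E(\pi,z)=\frac{L^\sigma(u;z)-L^\pi(u;z)}{z-w}=\frac{F(u;w)-L^\pi(u;w)}{z-w}+\beta^\sigma(u)-\beta^\pi(u).$$
The numerator on the right is non-negative, so $E(\pi,z)$ is non-increasing in $z$.

Suppose a switch takes $\pi$ to $\pi'$ and $v$ to $v'\ge v$. The action values of $\pi$ in the $v$-stopped MDP equal $Q^\pi$, so the switch is improving there too. Hence $L^{\pi'}(u;v)\ge L^\pi(u;v)$, and
$$E(\pi',v')\le E(\pi',v)\le E(\pi,v).$$

(b) Here $L^\sigma(u;\cdot)$ is constant. By (1), $L^\sigma(u;v)\le F(u;v_0)=V^{\pi_0}(u)\le V(u)$.

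(c) At some moment of the sweep, $(u,\sigma(u))$ is not improving. For $u\le s$ this holds at the end of the visit to $u$, and for $u>s$ it always holds. At that moment $V(u)\ge Q(u,\sigma(u))$. Subtract this inequality from the Bellman equation for $L^\sigma(u;v)$. The terms for transitions into $s$ cancel, leaving
$$L^\sigma(u;v)-V(u)\le\gamma_{u,\sigma(u)}\sum_{u'\ne s}T(u,\sigma(u),u')\bigl(L^\sigma(u';v)-V(u')\bigr).$$
Divide by $v-w$, and apply (a) before and after that moment. ∎

**Lemma 2.** *Suppose that $v>w$ at the start of a sweep, and let $\Delta=\max_{u\ne s}\delta(u)$ at that time. Put $\kappa=\min\{\tau,\lceil H\rceil\}$.*

*(a) In a DMDP, $\delta$ vanishes on $S$ after $n$ sweeps.*

*(b) In any MDP, $\delta\le2^{-j}\Delta$ on $S$ after $2\kappa j+1$ sweeps.*

*Proof.* By induction from Lemma 1(b) and (c), after $t$ sweeps each $u\ne s$ satisfies
$$\delta(u)\le\gamma^t\Delta\cdot\Pr[\text{the $\sigma$-walk from $u$ has not settled after $t$ steps}].$$
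In a DMDP this probability is zero for $t=n-1$. In general it is at most $2^{-j}$ for $t=2\tau j$, by Markov's inequality applied to $j$ consecutive segments. Also $\gamma^{t}\le2^{-j}$ for $t\ge2Hj$. One more sweep extends the bound to $s$, by Lemma 1(c). ∎

Finally, define
$$\varphi(z)=F(s;z)-z.$$
This function is convex, has slopes in $[-1,-1/H]$, and vanishes at $v^*$. Each policy $\sigma$ gives a line $L^\sigma(s;z)-z$ that lies below $\varphi$, and touches it wherever $\sigma$ is optimal.

## 4 Deterministic MDPs

Divide the stage into blocks of $n$ sweeps, and let $v_t$ be the value of $s$ at the start of block $t=0,1,\dots$. There are finitely many policies, and each is $z$-optimal on a closed interval, possibly empty. So we can choose $\sigma_t$ that is $z$-optimal throughout $[w,v_t]$ for some $w<v_t$. Write its line as
$$\ell_t(z)=L^{\sigma_t}(s;z)-z=\varphi(v_t)-\lambda_t(z-v_t),\qquad\lambda_t=1-\beta^{\sigma_t}(s).$$
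By Lemma 2(a), block $t$ ends with $V\ge L^{\sigma_t}(\cdot\,;v_{t+1})$. In particular,
$$\ell_t(v_{t+1})\le0.\tag{2}$$
Thus every block advances $v$ by at least a full Newton step on $\varphi$.

If $v_t=v^*$, the block ends with $V\ge F(\cdot\,;v^*)=V^*$, and the stage is over.

If $v_{t+1}<v^*$, then $\ell_t(v_t)>0$, so (2) gives $v_t<v_{t+1}$. Moreover, $\ell_{t+1}(v_{t+1})>0\ge\ell_t(v_{t+1})$, while $\ell_{t+1}(v_t)\le\ell_t(v_t)$. Hence
$$\lambda_{t+1}<\lambda_t\quad\text{whenever }v_{t+1}<v^*.\tag{3}$$

### 4.1 Common discount factor

**Theorem 1.** *On a DMDP with a common discount factor, $\mathcal L_4$ makes $O(n^4k)$ switches from any initial policy. Its randomised version makes $O(n^4\log k)$ switches in expectation.*

*Proof.* The $\sigma_t$-walk from $s$ either never returns or returns within $n$ steps. So $\beta^{\sigma_t}(s)\in\{0,\gamma,\dots,\gamma^n\}$. By (3), at most $n+1$ blocks begin with $v_t<v^*$. A stage therefore has at most $n+2$ blocks, and the algorithm makes at most $n^2(n+2)$ sweeps. ∎

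### 4.2 Action-dependent discount factors

Now $\lambda_t$ can take exponentially many values. We group the blocks by the order of magnitude of $\lambda_t$, and measure progress towards the end of each group.

**Theorem 2.** *On a DMDP with arbitrary discount factors, $\mathcal L_4$ makes $O(n^5k^3\log^2n)$ switches from any initial policy. Its randomised version makes $O(n^5k^2\log^2n\log k)$ switches in expectation.*

*Proof.* Consider the indices $t$ with $v_t<v^*$. By (3), at most one has $\lambda_t=1$, and we discard it. For each remaining index, $\sigma_t$ has a cycle $C_t$ through $s$, all of whose discount factors are positive, and $\lambda_t=1-\prod_{e\in C_t}\gamma_e$. Here $e$ ranges over state-action pairs. Consequently
$$\max_{e\in C_t}(1-\gamma_e)\le\lambda_t\le n\max_{e\in C_t}(1-\gamma_e).$$
The numbers $\lambda_t$ thus meet only $O(nk\log n)$ of the intervals $(2^{-j-1},2^{-j}]$. By (3), the indices belonging to one interval are consecutive, say $p,\dots,q$. We show that $q-p=O(nk\log n)$.

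*A divergence that halves.* Put $D_t=\varphi(v_q)-\ell_t(v_q)$. For $p\le t<q$, inequality (2) gives
$$D_t\ge\varphi(v_q)+\lambda_t(v_q-v_{t+1})>0.$$
Also $\varphi(v_{t+1})\ge\ell_q(v_{t+1})=\varphi(v_q)+\lambda_q(v_q-v_{t+1})$. Since $\lambda_q\ge\lambda_t/2$, we obtain
$$D_{t+1}\le(\lambda_{t+1}-\lambda_q)(v_q-v_{t+1})\le\tfrac12\lambda_t(v_q-v_{t+1})\le\tfrac12D_t.\tag{4}$$

*Splitting the divergence among actions.* Let $c(e)\ge0$ be the slack of $e$ in the optimality equations of the $v_q$-stopped MDP. For $e\in C_t$, let $\alpha_t(e)$ be the product of the discount factors that precede $e$ on $C_t$, starting from $s$. Telescoping along $C_t$ gives
$$D_t=\sum_{e\in C_t}\alpha_t(e)\,c(e).\tag{5}$$

*The coefficients do not decrease.* Let $t<t'$, and let $e\in C_t\cap C_{t'}$ leave state $u$. We claim that $\alpha_t(e)\le\alpha_{t'}(e)$. This is trivial for $u=s$.

For $u\neq s$, write $\alpha,\alpha'$ for the two coefficients and $\rho,\rho'$ for the discounted rewards of the two paths from $s$ to $u$. Put $y=F(u;v_t)$ and $y'=F(u;v_{t'})$. Then $y<y'$, because $\beta^{\sigma_t}(u)>0$ and $v_t<v_{t'}$. Optimality of $\sigma_t$ and $\sigma_{t'}$ gives
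$$\rho+\alpha y\ge\rho'+\alpha'y,\qquad\rho'+\alpha'y'\ge\rho+\alpha y'.$$
Adding these yields $(\alpha'-\alpha)(y'-y)\ge0$, which proves the claim.

*Elimination.* For $t<q$, choose $e_t\in C_t$ whose term in (5) is at least $D_t/n$. Let $j=\lfloor\log_2n\rfloor+1$. If $t+j\le t'\le q$, then $D_{t'}<D_t/n$ by (4), so the claim shows that $e_t\notin C_{t'}$. The pairs $e_p,e_{p+j},e_{p+2j},\dots$ are therefore distinct, and $q-p\le nkj$.

A stage thus has $O(n^2k^2\log^2n)$ blocks, and the algorithm makes $O(n^4k^2\log^2n)$ sweeps. ∎

## 5 General MDPs

With stochastic transitions, a block of sweeps gives an approximate Newton step. This is enough for a polynomial bound.

**Theorem 3.** *On any MDP, $\mathcal L_4$ makes $O(n^3k^2\min\{\tau,H\}\log^2(2H))$ switches from any initial policy.*

*Proof.* Suppose that the gap $\Gamma=\max_u(V^*(u)-V(u))$ is positive at the start of some sweep. We first show that it falls below $\Gamma/H$ within $O(\kappa\log^2(2H))$ sweeps.

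Put $\varepsilon=1/(4H)$ and $\eta=\varepsilon/(6H)$. From this sweep onwards, form blocks of $2\kappa\lceil2\log_2(1/\eta)\rceil+1$ sweeps, numbered $t=1,2,\dots$. Let $v_t$ be the value of $s$ at the start of block $t$. Put $w_t=v_t-\eta\Gamma$, and let $\sigma_t$ be $w_t$-optimal. Write its line as $\ell_t(z)=\varphi_t-\lambda_t(z-w_t)$, where $\varphi_t=\varphi(w_t)>0$.

At the start of the block, $L^{\sigma_t}(u;v_t)\le F(u;v^*)=V^*(u)$, so $\delta\le1/\eta$. At its end, $\delta\le\eta$ by Lemma 2(b). Since $v_{t+1}-w_t\le2\Gamma$, the block ends with
$$V(u)\ge L^{\sigma_t}(u;v_{t+1})-2\eta\Gamma\qquad(u\in S).\tag{6}$$

Call block $t$ *far* if $v^*-w_t\ge\varepsilon\Gamma$. For a far block, $\varphi_t\ge\varepsilon\Gamma/H=6\eta\Gamma$. Taking $u=s$ in (6) gives $\ell_t(w_{t+1})\le3\eta\Gamma\le\varphi_t/2$. Hence $w_{t+1}-w_t\ge\varphi_t/(2\lambda_t)$, and
$$\varphi_t\ge\ell_{t+1}(w_t)\ge\varphi_{t+1}+\frac{\lambda_{t+1}\varphi_t}{2\lambda_t}.$$
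As in Radzik's analysis of Newton's method [15], the AM–GM inequality now gives $\varphi_{t+1}\lambda_{t+1}\le\varphi_t\lambda_t/2$. This product starts at no more than $2\Gamma$, and it is at least $\varepsilon\Gamma/H^2$ in a far block. So one of the first $O(\log(2H))$ blocks is not far.

For that block, $L^{\sigma_t}(u;v_{t+1})\ge F(u;w_t)\ge V^*(u)-\varepsilon\Gamma$. By (6), the gap at its end is at most $(\varepsilon+2\eta)\Gamma<\Gamma/H$, as claimed.

We finish with Ye's elimination argument [17]. Let $c^*(e)\ge0$ be the slack of $e$ with respect to $V^*$. For any policy $\pi$, the difference $V^*(u)-V^\pi(u)$ is the expected discounted sum of slacks along the $\pi$-walk from $u$. Therefore
$$\max_{e\in P^\pi}c^*(e)\le\max_u\bigl(V^*(u)-V^\pi(u)\bigr)\le H\max_{e\in P^\pi}c^*(e).$$
A policy with gap $\Gamma$ thus uses a pair of slack at least $\Gamma/H$. That pair cannot be used again in this stage once the gap is below $\Gamma/H$. This can happen at most $nk$ times per stage, so there are $O(n^2k\kappa\log^2(2H))$ sweeps in all. ∎

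An AS algorithm behaves identically on two MDPs whose gains have the same signs. This lets us remove $H$ from the bound.

**Corollary 1.** *Suppose that the discount factor is common and every transition probability is a multiple of $1/M$, for an integer $M\ge2$. Then $\mathcal L_4$ makes at most $\tau\cdot\mathrm{poly}(n,k,\log M)$ switches, for all real rewards and all $\gamma<1$.*

*Proof.* Let $T^\pi$ be the transition matrix of $\pi$. Multiply each gain under $\pi$ by $M^n\det(I-\gamma T^\pi)>0$. By Cramer's rule, the result is a linear form in the reward vector $R\in\mathbb R^{nk}$. Its coefficients are integer polynomials in $\gamma$, with degree and bit-size bounded by $\mathrm{poly}(n,k,\log M)$.

Let $A(\gamma)$ be the matrix whose rows are these forms, over all policies and pairs. It has $nk$ columns, so its minors also have polynomial degree and bit-size. Apply Cauchy's root bound in the variable $1-\gamma$. It gives $B=\mathrm{poly}(n,k,\log M)$ such that every minor has constant sign, possibly zero, on $[1-2^{-B},1)$.

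The signs of the minors of a real matrix $A$ determine the set of sign vectors of $AR$ as $R$ varies [2, Chapter 3]. Hence, if $\gamma>1-2^{-B}$, some other reward vector reproduces the signs of all gains at discount $1-2^{-B}$. The runs of $\mathcal L_4$ and the value of $\tau$ are unchanged. So we may apply Theorem 3 with $H\le2^B$. ∎

For example, suppose that at most $q$ states have stochastic actions, and every positive probability is at least $p$. From an unsettled state, a walk follows a simple path to $s$ with probability at least $p^q$. Thus $\tau\le\lceil np^{-q}\rceil$. In particular, $\mathcal L_4$ makes $\mathrm{poly}(n,k)$ switches when $O(\log n)$ states toss fair coins and the rest are deterministic.

## 6 $\mathcal L_3'$: An Exponential Lower Bound

### 6.1 Algorithms that work in rounds

Call a move from $\pi$ to $\pi'$ a **round** if

- **(R1)** $P^{\pi'}\subseteq P^\pi\cup J^\pi$, and
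- **(R2)** $V^{\pi'}(u)\ge Q^\pi(u,a)$ for every pair $(u,a)$.

An iteration of Howard's algorithm is a round. So is the move to the best policy that satisfies (R1).

The algorithm $\mathcal L_3'$ [12, Algorithm 5] also works in rounds. When its memory is empty at $\pi$, it stores every policy $\bar\pi$ obtained from $\pi$ by one improving switch. For each $\bar\pi$ in turn, it makes improving switches from $P^{\bar\pi}$ until none remains. All these switches use pairs in $P^\pi\cup J^\pi$, which gives (R1). When the memory is empty again, the current policy dominates every $\bar\pi$, which gives (R2).

The proof of Lemma 4 in [12] credits a round that creates a cycle with progress equal to $H$ times the *largest* gain. However, the action that creates the cycle may have a much smaller gain. Our construction exploits this difference.

### 6.2 Construction

Two identical **sides** take turns holding the best cycle. Each side reads a number $x$ from the other's cycle and closes a cycle of its own that represents $x+1$. Much better cycles are always under construction, but they are dismantled before completion. Delay chains go back to Friedmann [7], and alternating circuit copies were used by Fearnley and Savani [6].

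Fix $b\ge2$ and put
$$N=4b,\quad n=232b+6,\quad K=2^{b+6},\quad D=10(N+2)K,\quad\mu=\frac1{100},\quad\epsilon=\frac{2^{-b}}{10^4n}.$$

**Encoding.** Each $g\in\{1,\dots,N\}$ has a position $i(g)$, a weight $\omega_g$, and a threshold $\theta_g$. For $0\le i<b$, the indices $2i+1$ and $2i+2$ have position $i$, and
$$\omega_{2i+1}=2^i,\quad\theta_{2i+1}=2^i-1,\qquad\omega_{2i+2}=-2^i,\quad\theta_{2i+2}=2^{i+1}-1.$$
For $g\le2b$, index $2b+g$ has the same position and threshold as $g$, and weight $-(1-\epsilon)\omega_g$. Note that $\sum_g|\omega_g|<K/16$.

For $1\le x<2^b$, set $e_g(x)=1$ if $(x-1)\bmod2^{i(g)+1}\ge\theta_g$, and $e_g(x)=0$ otherwise. Bit $i$ of $x$ equals $e_{2i+1}(x)-e_{2i+2}(x)$. Hence
$$\sum_{g\le2i+2}\omega_ge_g(x)=x\bmod2^{i+1},\qquad\sum_{g\le N}\omega_ge_g(x)=\epsilon x.\tag{7}$$

**States.** A side has *selectors* $c_1,\dots,c_N$, a *root* $r=c_{N+1}$, and two further states $d_1,d_2$. For each $g\le N$ and $f\in\{0,1\}$, it has a *chain* $(g,f)$ of states $q_1,\dots,q_{12}$, with two attached states $y^+,y^-$. We call $d_1$, $d_2$, and all the $y^\pm$ *relays*. Each side has $29N+3$ states, so there are $n$ in total.

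**Actions.** In Table 2, a bar denotes a state of the other side. For index $g$, put $L_g=-D-gK$. *Probe 1* goes to $\bar r$ with reward $L_g$. *Probe 0* goes to $\bar c_{2i(g)+3}$ with reward $L_g+\theta_g-\frac12$.

| State | Action | Successor | Reward |
|---|---|---|---|
| $c_g$, $g\le N$ | branch $f\in\{0,1\}$ | $q_1$ of chain $(g,f)$ | $f\omega_g$ |
| | lift | $d_1$ | $gK$ |
| $r$ | close | $c_1$ | $0$ |
| | lift | $d_1$ | $(N+1)K$ |
| | away | $\bar r$ | $L_{N+2}$ |
| $q_j$ of chain $(g,f)$ | continue | $q_{j+1}$, or $c_{g+1}$ if $j=12$ | $0$ |
| | plus | $y^+$ | $j\mu$ |
| | minus | $y^-$ | $-j\mu$ |
| $y^+$ of chain $(g,f)$ | home | $r$ | $-D-1$ |
| | away | as probe $f$ | as probe $f$ |
| $y^-$ of chain $(g,f)$ | home | $r$ | $-D$ |
| | away | as probe $1-f$ | as probe $1-f$ |
| $d_1$ | home | $r$ | $-D$ |
| | away | $d_2$ | $0$ |
| $d_2$ | home | $r$ | $-D-1$ |
| | away | $\bar r$ | $-D$ |

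*Table 2: The actions of one side.*

To make $k=3$, give each relay a self-loop of reward $-1$. All values below are positive, so these loops are never improving.

A side *spells* $x$ if each $c_g$ takes branch $e_g(x)$ and all states of the chains $(g,e_g(x))$ continue. It is *closed on* $x$ if its root also takes close. The resulting cycle is an **$x$-ring**. It has length $m=13N+1$ and total reward $\epsilon x$. The side's other chains are *idle*. A chain is *$j$-built* if its last $j$ states continue and the rest take minus.

### 6.3 Analysis

**Heights.** Let $U_x$ be the value of the root of an $x$-ring. If a state leads to an $x$-ring, its **height** $h$ is the undiscounted reward collected until that ring's root is first reached. The height of an action is its reward plus the height of its successor.

All rewards have absolute value at most $2D$, so
$$(1-\gamma)U_x=\epsilon x/m+O(n^2D(1-\gamma)).$$
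The value of a state or action of height $h$ therefore differs from $U_x+h$ by at most $2n\epsilon2^b+O(n^3D(1-\gamma))$.

Choose the common discount $\gamma=1-2^{-Cb}$, for a sufficiently large absolute constant $C$. Then this error is below $\mu/10$, and both $U_1$ and every $U_{x+1}-U_x$ exceed $10nD$. We obtain three rules.

- **(H1)** For quantities that lead to the same ring, a height difference of at least $\mu$ decides their order.
- **(H2)** For quantities that lead to rings with different numbers, the larger number decides their order.
- **(H3)** Suppose a side spells $x'$, but its root leads to the other side's $x$-ring, with $x\ne x'$. Then close is improving exactly when $x'>x$.

Rule (H3) holds because the gain of close is $(1-\gamma^m)(U_{x'}-V(r))$.

Suppose the other side is closed on $x\le2^b-2$. By (7), $\bar c_{2i+3}$ has height $\epsilon x-(x\bmod2^{i+1})$. So both probes of index $g$ have height within $K/16$ of $L_g$, and probe $e_g(x+1)$ is higher by more than $0.4$. Call chain $(g,e_g(x+1))$ *right* for $x+1$, and its sibling *wrong*. When the relays are away,
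$$h(y^+)>h(y^-)+0.4\ \text{ in a right chain},\qquad h(y^-)>h(y^+)+0.4\ \text{ in a wrong chain}.\tag{8}$$

**Lemma 3.** *Suppose a side is closed, its relays are home, and its idle chains are $j$-built, with $1\le j<12$. Among actions that stay in this side, the only improving ones are continue at $q_{12-j}$ of each idle chain.*

*Proof.* Ring states and built states have height within $K/16$ of $0$. The states $y^-$ and $d_1$ have height $-D$, while $y^+$ and $d_2$ have height $-D-1$. An unbuilt $q_i$ has height $-D-i\mu$. The claim follows from Table 2 and (H1). ∎

For $2\le x<2^b$, let $\Pi_x$ be the following policy, up to exchanging the sides.

- The *leader* is closed on $x$. Its idle chains are 3-built and its relays are away.
- The *follower* is closed on $x-1$. Its idle chains are 9-built and its relays are home.

**Lemma 4.** *For $2\le x\le2^b-2$, any six consecutive rounds from $\Pi_x$ end at $\Pi_{x+1}$.*

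*Proof.* Heights below refer to the leader's $x$-ring.

*Round 1.* In the leader, all actions that leave the ring lead to the $(x-1)$-ring, so none is improving. Its idle chains are wrong for $x$. By (8), (H1), and (H2), its improving actions are exactly home at each relay and continue at each idle $q_9$.

In the follower, Lemma 3 and (H2) show that the improving actions are continue at each idle $q_3$, and away at $r$, $d_2$, and all $y^\pm$.

By (R1), the leader's ring survives and the follower still spells $x-1$. By (R2), the follower's root must reach the $x$-ring, so it takes away. Home now has height below $-2D$ in the follower. Hence (R2) also sends its $y^\pm$ and $d_2$ away. Its $d_1$ stays home. It will not matter whether the states $q_3$ switch.

If the leader's $y^\pm$ or $d_2$ stayed away, they would have height below $-2D$. If its $d_1$ stayed away, it would have height at most $-D-1$. So (R2) sends all the leader's relays home, and then forces each idle $q_9$ to continue.

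*The leader in rounds 2–6.* As we verify below, at the start of each of these rounds every follower state leads to the $x$-ring, with height at most $-D+(N+2)K$. So no action from the leader into the follower is improving. By Lemma 3, the leader has one improving action in each idle chain and no others. Condition (R2) forces each of them, since otherwise the value of its state would not change. After round 6, the leader's idle chains are 9-built and its relays are home.

The same height bound shows that home is never improving at a follower relay that is away. We now follow only the follower. "Right" and "wrong" refer to $x+1$.

*Round 2.* Close is not improving, by (H3). No lift is improving, because $d_1$ has height $-2D-(N+2)K$. So the root stays away and each selector takes some branch. Whatever else changes, a path from $c_{g+1}$ leaves the side through the root or through a relay of a later index. Therefore
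$$h(c_{g+1})\le L_{g+1}+K/4=L_g-3K/4.\tag{9}$$
This is lower than both exits from any state in a chain of index $g$.

In a wrong chain, (8) and (9) show that every path from $q_j$ other than the immediate minus has height at most $h(y^-)-(j+1)\mu$. So (R2) forces minus at all twelve states. In a right chain, (R2) excludes minus everywhere and forces plus at $q_{12}$. It also sends $d_1$ away, to height $-D$.

*Round 3.* By (8) and (9), no action is improving in a wrong chain or at any $q_{12}$. In a right chain, the only improving actions are continue at those $q_j$ with $j<12$ that take plus. Condition (R2) forces them all.

Every chain is still cut at $q_{12}$, so a selector that takes a branch has height below $-D$. Hence (R2) forces each $c_g$ to lift, to height $-D+gK$. Close would then give the root only height $-D+K$, so the root lifts too.

In each remaining round, a state that has an improving action has exactly one. Its current action reaches the leader's ring through relays that do not switch. Keeping that action would leave its value unchanged, so (R2) forces every improving action.

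*Round 4.* The improving actions are continue at every $q_{12}$. All states of the right chain of index $g$ rise to height $-D+(g+1)K$.

*Round 5.* The improving actions are branch $e_g(x+1)$ at each $c_g$, and continue at $q_{11}$ of each wrong chain. The follower now spells $x+1$. Its selectors have height within $K/16$ of $-D+(N+1)K$.

*Round 6.* The improving actions are continue at $q_{10}$ of each wrong chain and, by (H3), close at the root. The follower ends closed on $x+1$, with 3-built idle chains and all relays away. The resulting policy is $\Pi_{x+1}$. ∎

**Theorem 4.** *For every $b\ge2$, there is a DMDP with $n=232b+6$ states, three actions per state, a common discount factor, and $O(b)$-bit numbers, with the following property. From some initial policy, every sequence of rounds that reaches an optimal policy has length at least $6(2^b-3)$. In particular, every execution of $\mathcal L_3'$ from that policy makes $2^{\Omega(n)}$ switches.*

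*Proof.* Start from $\Pi_2$ and apply Lemma 4 for $x=2,\dots,2^b-2$. Each of these rounds begins at a policy with an improving action, and so contains at least one switch. ∎

The example also explains the stages of $\mathcal L_4$. Its long run comes from two disjoint cycles that keep displacing each other. Within stage $s$ of $\mathcal L_4$, no policy can improve a state without reaching $s$ (Lemma 1(b)), so this alternation cannot occur.

## 7 Summary

The signs of the gains suffice to solve DMDPs in a strongly polynomial number of switches, with smaller bounds than those known for the max-gain rule. The same algorithm is efficient on stochastic MDPs whose settling time or horizon is polynomial. On the other hand, dominating every single switch from the current policy, as $\mathcal L_3'$ does, can take exponential time.

The question of [12] remains open when $\tau$ and $H$ are both exponential. In that regime, a nearly closed set of states can leak slowly into $s$ and escape the control of Lemma 1(b). Is there an AS algorithm whose number of switches is polynomial in $n$, $k$, and $\log H$ on every MDP?
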